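# Strong Second-Order Theory for Decomposable Functions: Arbitrary Stationary Points and Sharp Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For composite problems with a $C^2$-strictly decomposable nonsmooth term, Ouyang and Milzarek showed that a strong second-order sufficient condition (SSOSC) characterizes strong metric regularity and the invertibility of semismooth Newton matrices. Their theorem needs a curvature condition on the support set and a differentiability condition on the proximity operator. It also concerns only points that satisfy a second-order necessary condition. We give a characterization free of all three restrictions. At every stationary point and for every support set, strong metric regularity of the subdifferential or of the normal map is equivalent to coherent orientation of the Bouligand Newton matrices, and also to their having a common inertia. We then identify the weakest condition on the support set under which the original theorem holds. Under this condition, or under nondegeneracy, regularity at arbitrary stationary points is characterized by a single second-order inequality that extends the SSOSC. At degenerate saddle points, this inequality can hold while Clarke's Jacobian contains singular matrices.

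## 1. Introduction

We study stationary points of the composite problem
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1.1}$$
where $f$ is of class $C^2$ and $\varphi:\mathbb R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and prox-bounded. With $p:=\mathrm{prox}_{\tau\varphi}$, stationarity can be expressed through the natural residual or the normal map,
$$F^\tau_{\rm nat}(x):=x-p(x-\tau\nabla f(x)),\qquad F^\tau_{\rm nor}(z):=\nabla f(p(z))+\tau^{-1}(z-p(z)).$$
Near a stationary point $\bar x$, the semismooth Newton method for these equations is governed by the matrices
$$M_D:=\nabla^2f(\bar x)D+\tau^{-1}(I-D),\tag{1.2}$$
where $D$ is a generalized Jacobian of $p$ at $\bar z:=\bar x-\tau\nabla f(\bar x)$.

Ouyang and Milzarek [18, Theorem 4.1] treat the case where $\varphi$ is locally a support function $\sigma_{\mathcal Q}$ composed with a smooth map. They prove that the SSOSC is equivalent to a second-order necessary condition combined with strong metric regularity, or with invertibility of all matrices (1.2). They make three assumptions:

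- (B.1) $\varphi$ is $C^2$-strictly decomposable;
- (B.2) $\mathcal Q$ has the outer second-order tangent path ($\mathcal{OTP}$-)property;
- (B.3) $p$ is differentiable at certain strictly complementary points near $\bar z$.

This paper answers the following question.

> *Which of these assumptions are needed, and what replaces the SSOSC when $\bar x$ is not a minimizer?*

### 1.1. Related Works

At local minimizers, strong metric regularity of a prox-regular, subdifferentially continuous function's subdifferential amounts to tilt stability [2]. Tilt stability has been characterized through subspace containing derivatives and quadratic bundles [4, 5, 10]. For related results on KKT systems, see [6, 15, 26]. The point-based criteria of [16] allow degeneracy, but assume that the proximity operator has an extremal Jacobian.

Without minimality, the classical results concern polyhedral constraints. Kojima [11] and Jongen et al. [9] gave determinant and inertia conditions for nonlinear programs under the LICQ. Robinson [22] proved that a polyhedral normal map is a homeomorphism exactly when it is coherently oriented; see [3] for extensions under constant rank conditions. For semismooth maps, coherent orientation has to be supplemented by the condition that the local degree is $\pm1$ [7, 20].

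Two recent papers start from metric regularity and ask whether it is automatically strong. Ma and Sun [12] prove this for generalized equations over convex $C^2$-cone reducible sets. Ouyang and Milzarek [19] characterize when it holds for definable prox-regular functions. We assume neither metric regularity nor definability, and we seek criteria in terms of (1.2) and of second-order data.

From [12, 19, 20] we take the idea of computing the degree of a homogeneous model. The use of critical groups to propagate the index of a Hessian is due to Guerra and Tione [8].

### 1.2. Contributions

- Under (B.1) alone and at any stationary point, strong metric regularity is equivalent to coherent orientation of the Bouligand matrices $M_D$, and to constancy of their inertia (Theorem 4.1). No nondegeneracy, semismoothness, or degree condition is required.
- Assumption (B.3) can be deleted from [18, Theorem 4.1]. Assumption (B.2) can be replaced by a strictly weaker property of $\mathcal Q$, the $\mathcal{SL}$-property, and this property is also necessary (Theorem 4.2).
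- If the $\mathcal{SL}$-property or nondegeneracy holds, regularity at any stationary point is equivalent to the second-order inequality (3.5). We compute its curvature term in closed form for polyhedral $\mathcal Q$ and under a constant rank condition.
- Examples show that the strict constraint qualification cannot be weakened to Robinson's, and that the equivalence with invertibility of Clarke's Jacobian fails at degenerate saddle points.

### 1.3. Notation and Variational Tools

*General notation.* We follow [18, 24]. We write $\mathcal R(D)$ for the range of a matrix, $\iota_X$ for an indicator function, and $\Pi_X$ for a projection. For a convex set $X$, $\operatorname{par}X$ is the subspace parallel to its affine hull, and $T^2_X$ denotes the outer second-order tangent set. The Bouligand and Clarke Jacobians of a Lipschitz map are $\partial_B$ and $\partial=\operatorname{conv}\partial_B$. The mean value theorem always refers to [1, Proposition 2.6.5].

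A set-valued map is *strongly metrically regular* at a point of its graph if its inverse has a single-valued Lipschitz localization there. By invariance of domain, a locally Lipschitz map from $\mathbb R^n$ to $\mathbb R^n$ has this property if and only if it is bi-Lipschitz near the point.

*Quadratic forms.* For a symmetric matrix $B$, we write $B(w):=\langle w,Bw\rangle$. The index $\operatorname{ind}(b)$ of a quadratic form is its number of negative eigenvalues. Forms defined on a subspace are extended by $+\infty$. For a nonnegative form $r$, we set
$$r^*(y):=\sup_w\,\{2\langle y,w\rangle-r(w)\}.$$

*Topological tools.* We use two known results.

**(T.1)** Let $g:\Omega\to\mathbb R^d$ be Lipschitz on a connected open set $\Omega\subseteq\mathbb R^d$, $d\ge2$. Suppose that, for some $c>0$, either $\det\mathrm Dg\ge c$ a.e. or $\det\mathrm Dg\le-c$ a.e. Then:

- $g$ is open and discrete, and its local degrees are nonzero and have the sign of the determinant [21, Chapter I.4];
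- the set of points at which $g$ is locally injective is open and connected (see [8, Theorem 2.1]);
- there is $c'>0$ with $\operatorname{length}(g\circ\gamma)\ge c'\operatorname{length}(\gamma)$ for every path $\gamma$ in $\Omega$ [13, Theorem 2.16].

Applying the last statement to preimages of segments shows that $g$ is locally bi-Lipschitz wherever it is locally injective.

**(T.2)** Consider $C^1$ functions $u$ on the closed unit ball with $u(0)=0$ whose only critical point is $0$. Within this class, the critical groups $H_j(\{u\le0\},\{u\le0\}\setminus\{0\})$ are locally constant with respect to the $C^1$-norm. For a nondegenerate quadratic form of index $k$, they are nontrivial exactly for $j=k$. See [14, Chapter 8] or [8, Section 4.3].

### 1.4. Organization

Section 2 relates the inertia of the matrices (1.2) to local invertibility. Section 3 develops the second-order properties of strictly decomposable functions and introduces the $\mathcal{SL}$-property. Section 4 contains the main theorems and the counterexamples.

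## 2. Connecting Inertia and Generalized Jacobians

Decomposability is not needed in this section. We work with the base assumptions of [18] and add subdifferential continuity, which is automatic for decomposable functions.

**Assumption 2.1.** Let $\bar v:=-\nabla f(\bar x)\in\partial\varphi(\bar x)$ and $\bar z=\bar x+\tau\bar v$.

- **(A.1)** $\varphi$ is subdifferentially continuous at $\bar x$ for $\bar v$. There is $\rho\ge0$ with $\tau\rho<1$ such that
$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2$$
for all $x'\in\mathbb R^n$ and all $(x,v)\in\operatorname{gph}\partial\varphi$ near $(\bar x,\bar v)$.
- **(A.2)** $\varphi$ is twice epi-differentiable at $\bar x$ for $\bar v$, and $\mathrm d^2\varphi(\bar x|\bar v)=Q(\cdot)+\iota_S$. Here $S$ is a closed convex cone and $Q$ is symmetric with $\mathcal R(Q)\subseteq\operatorname{aff}S$.

Condition (A.1) is assumed throughout the paper, and (A.2) throughout this section. We put
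$$\mathsf A:=\operatorname{aff}S,\qquad \mathsf L:=S\cap(-S),\qquad \mathcal D:=\partial_Bp(\bar z),\qquad C:=I-\tau\nabla^2f(\bar x).$$
Let $b$ be the quadratic form of $\nabla^2f(\bar x)+Q$ on $\mathsf A$. The SSOSC says that $b$ is positive definite.

For $D\succeq0$, define $q_D$ by
$$\|w\|^2+\tau q_D(w)=\sup_h\,\{2\langle h,w\rangle-\langle h,Dh\rangle\}.\tag{2.1}$$
Then $q_D$ is a quadratic form on $\mathcal R(D)$, and $q_D(Dh)=\tau^{-1}\langle Dh,h-Dh\rangle$. By (2.1), $q_D(w)$ is jointly lsc in $(D,w)$, and $D\preceq D'$ holds if and only if $q_D\ge q_{D'}$. We also set $b_D:=\nabla^2f(\bar x)(\cdot)+q_D$, so that $b_D(Dh)=\langle h,DM_Dh\rangle$.

The following proximal facts are standard; see [17, Propositions 2.2 and 2.3] and [24, 13.37, 13.40, 13.45, 13.49].

- Near $\bar z$, the map $p$ is single-valued and Lipschitz, and $p=\nabla e$ for a function $e$. Its generalized Jacobians satisfy $0\preceq D\preceq(1-\tau\rho)^{-1}I$.
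- The map $z\mapsto(x,v)=(p(z),\tau^{-1}(z-p(z)))$ parametrizes $\operatorname{gph}\partial\varphi$ near $(\bar x,\bar v)$. If $p$ is differentiable at $z$, then $\mathrm d^2\varphi(x|v)=q_{\mathrm Dp(z)}$.
- The matrix $\Gamma:=I+\tau Q$ is positive definite. As $t\downarrow0$, the maps $h\mapsto t^{-1}(p(\bar z+th)-\bar x)$ converge locally uniformly to
$$p_0(h):=\operatorname{argmin}_{w\in S}\{\tfrac12\Gamma(w)-\langle h,w\rangle\}.\tag{2.2}$$

Up to a factor $\frac12$, the family $\{q_D:D\in\mathcal D\}$ is the quadratic bundle of Rockafellar [23].

### 2.1. Two Algebraic Lemmas

**Lemma 2.2.** *Let $D\succeq0$ and $Z_D:=\begin{pmatrix}D&-I\\-I&C\end{pmatrix}$.*

(i) *The eigenvalues of $M_D$ are real, and exactly $\operatorname{ind}(b_D)$ of them are negative. The matrix $M_D$ is invertible if and only if $b_D$ is nondegenerate on $\mathcal R(D)$.*

(ii) *We have $\det Z_D=(-\tau)^n\det M_D$. If $M_D$ is invertible, then $Z_D$ has index $n-\operatorname{ind}(b_D)$.*

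*Proof.* The matrix $\tau M_D=I-CD$ has the same characteristic polynomial as $I-D^{1/2}CD^{1/2}$. The latter is the identity on $\ker D$. On $\mathcal R(D)$, the substitution $w=D^{1/2}u$ turns its quadratic form into $\tau b_D$. This proves (i).

If $D\succ0$, block elimination transforms $Z_D$ into $\operatorname{diag}(D,C-D^{-1})$, and $C-D^{-1}$ represents $-\tau b_D$. This proves (ii) for $D\succ0$. The general case follows by considering $D+\epsilon I$ and letting $\epsilon\downarrow0$. ∎

**Lemma 2.3.** *Let $B$ be symmetric and let $V\subseteq X$ be subspaces.*

(i) *The form $B(\cdot)$ is nondegenerate on both $V$ and $X$, with the same index, if and only if it is positive definite on $V':=\{w\in X:Bw\perp V\}$.*

(ii) *Let $r$ be a nonnegative quadratic form on $V$. The forms $B(\cdot)$ on $X$ and $B(\cdot)+r$ on $V$ are nondegenerate, with the same index, if and only if $B(w)+r^*(Bw)>0$ for all $w\in X\setminus\{0\}$.*

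*Proof.* Either condition in (i) implies $V\cap V'=\{0\}$. Then $X=V\oplus V'$ is a $B$-orthogonal decomposition, and (i) follows because inertia is additive.

For (ii), write $r(u)=\|Ru\|^2$ with a linear map $R:V\to\mathbb R^k$. Apply (i) to the form $B(w)+\|s\|^2$ on $X\times\mathbb R^k$ and to the subspace $\operatorname{gph}R$. The orthogonal complement of $\operatorname{gph}R$ with respect to this form consists of the pairs $(w,s)$ with
$$\langle Bw,u\rangle+\langle s,Ru\rangle=0\qquad\forall\,u\in V.$$
For fixed $w$, the least value of $\|s\|^2$ under this constraint is $r^*(Bw)$, with the value $+\infty$ when no such $s$ exists. ∎

### 2.2. The Conic Model and a Structural Condition

For a subspace $X$, let $P_X$ be the linear map obtained from (2.2) by replacing $S$ with $X$. Then $q_{P_X}=Q(\cdot)+\iota_X$. In particular, $b_{P_{\mathsf A}}=b$ and $b_{P_{\mathsf L}}=b|_{\mathsf L}$.

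Put $K:=\Gamma^{1/2}S$, so that $p_0(h)=\Gamma^{-1/2}\Pi_K(\Gamma^{-1/2}h)$. We have $\Pi_K=\Pi_{\operatorname{aff}K}$ on $\operatorname{ri}K+K^\perp$, and $\Pi_K=\Pi_{\operatorname{lin}K}$ on $\operatorname{lin}K+\operatorname{ri}K^\circ$. Both sets are open. Hence
$$p_0\ \text{agrees with }P_{\mathsf A}\text{ on a nonempty open set, and with }P_{\mathsf L}\text{ on a nonempty open set.}\tag{2.3}$$

In our notation, the structural condition (P.3) of [18] reads
$$D\preceq P_{\mathsf A}\qquad\forall\,D\in\mathcal D.\tag{P}$$
Condition (P.2) of [18] is the inclusion $P_{\mathsf A}\in\partial p(\bar z)$, and (B.3) was introduced there to verify it. We show that this inclusion always holds.

**Proposition 2.4.** *We have $P_{\mathsf A}\in\partial p(\bar z)$. If (P) holds, then $P_{\mathsf A}\in\mathcal D$.*

*Proof.* Let $O$ be a ball on which $p_0=P_{\mathsf A}$. The rescalings of $p$ are equi-Lipschitz and converge uniformly on $O$, so their Jacobians converge weak-$*$. Thus the average of $\mathrm Dp(\bar z+th)$ over $h\in O$ tends to $P_{\mathsf A}$ as $t\downarrow0$. The distance of this average from the compact convex set $\partial p(\bar z)$ tends to zero. This proves the first claim.

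Now write $P_{\mathsf A}=\sum_it_iD_i$ as a convex combination with $t_i>0$ and $D_i\in\mathcal D$. Under (P), the matrices $t_i(P_{\mathsf A}-D_i)$ are positive semidefinite and sum to zero. Hence $D_i=P_{\mathsf A}$. (This is the extreme point argument of [18].) ∎

### 2.3. Inertia and Coherent Orientation

For a $C^1$ function $u$, set
$$u_{y,t}(h):=t^{-2}[u(y+th)-u(y)-t\langle\nabla u(y),h\rangle].$$
A *Hessian* of $u$ is the derivative of $\nabla u$ at any point where it exists. The next lemma follows the argument of [8].

**Lemma 2.5.** *Let $\nabla u$ be locally bi-Lipschitz on a connected open set $\Omega$. Then all Hessians of $u$ in $\Omega$ are invertible and have the same index. If $y\in\Omega$ and $u_{y,t}\to u_0$ in $C^1_{\rm loc}$ as $t\downarrow0$, then all Hessians of $u_0$ are also invertible and have this index.*

*Proof.* For small $t$, the origin is the only critical point of $u_{y,t}$ in the closed unit ball. The critical groups of $u_{y,t}$ do not depend on small $t$, since they are local and invariant under rescaling. By (T.2), they are locally constant in $y$, and hence constant on $\Omega$.

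If $u_{y,t}\to u_0$, then $\nabla u_0$ is globally bi-Lipschitz, and (T.2) shows that $u_0$ has the same groups at $0$. By the first paragraph, $u_0$ has these groups at every point.

At a point where a Hessian of $u$ or $u_0$ exists, the rescalings converge to the corresponding quadratic form. This form is therefore nondegenerate, and the common critical groups determine its index. ∎

We apply the lemma to a potential for the linearized normal map. Define
$$\Lambda(z):=z-Cp(z),\qquad \Phi(z,x):=e(z)-\langle z,x\rangle+\tfrac12\langle x,Cx\rangle.$$
With $a:=p(z)-x$, we have
$$\nabla\Phi(z,x)=(a,\,-Ca-\Lambda(z)).\tag{2.4}$$
The change of variables $(z,x)\mapsto(z,a)$ is bi-Lipschitz. Hence $\nabla\Phi$ is bi-Lipschitz near $(\bar z,\bar x)$ if and only if $\Lambda$ is bi-Lipschitz near $\bar z$. The Hessians of $\Phi$ are the matrices $Z_{\mathrm Dp(z)}$.

The rescalings of $\Phi$ at $(\bar z,\bar x)$ converge in $C^1_{\rm loc}$ to a function $\Phi_0$. It satisfies (2.4) with $p_0$ and $\Lambda_0(h):=h-Cp_0(h)$ in place of $p$ and $\Lambda$. By (2.3), $\Phi_0$ is quadratic on two nonempty open sets, with Hessians $Z_{P_{\mathsf A}}$ and $Z_{P_{\mathsf L}}$.

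**Proposition 2.6.** *If $\Lambda$ is bi-Lipschitz near $\bar z$, then the forms $b$, $b|_{\mathsf L}$, and $b_D$, $D\in\mathcal D$, are nondegenerate and have the same index.*

*Proof.* Lemmas 2.5 and 2.2 give the assertion for $b$, $b|_{\mathsf L}$, and $b_{\mathrm Dp(z)}$, where $z$ is any point of differentiability near $\bar z$. The matrices $\mathrm D\Lambda(z)=\tau M_{\mathrm Dp(z)}$ have uniformly bounded inverses. Their limits are therefore invertible and have the same number of negative eigenvalues. ∎

**Proposition 2.7.** *If the numbers $\det M_D$, $D\in\mathcal D$, are all positive or all negative, then $\Lambda$ is bi-Lipschitz near $\bar z$.*

*Proof.* **Step 1: the inertia of the model.** Since $\mathcal D$ is compact, Lemma 2.2 shows that $\nabla\Phi$ satisfies the determinant bound of (T.1) near $(\bar z,\bar x)$. Jacobian determinants converge weak-$*$ along uniformly convergent equi-Lipschitz sequences. Thus $\nabla\Phi_0$ satisfies the same bound on $\mathbb R^{2n}$. In particular, $Z_{P_{\mathsf A}}$ and $Z_{P_{\mathsf L}}$ are invertible.

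By (T.1), the set where $\nabla\Phi_0$ is locally injective is open and connected, and $\nabla\Phi_0$ is locally bi-Lipschitz on it. This set contains the two open sets on which $\Phi_0$ is quadratic. Lemmas 2.5 and 2.2 show that $b$ and $b|_{\mathsf L}$ are nondegenerate with the same index. With $B_0:=\nabla^2f(\bar x)+Q$, Lemma 2.3(i) yields
$$B_0(w)>0\qquad\text{for all }w\in\mathsf A\setminus\{0\}\text{ with }B_0w\perp\mathsf L.\tag{2.5}$$

**Step 2: the model is injective.** Suppose $\Lambda_0(h)=\Lambda_0(h')$, and put $w:=p_0(h)-p_0(h')\in\mathsf A$. Then $h-h'=Cw$. By (2.2), the vector $h-\Gamma p_0(h)$ lies in $N_S(p_0(h))\subseteq\mathsf L^\perp$, and likewise for $h'$. The difference of these two normal vectors is
$$(C-\Gamma)w=-\tau B_0w.$$
Thus $B_0w\perp\mathsf L$, and monotonicity of $N_S$ gives $B_0(w)\le0$. By (2.5), $w=0$, and so $h=h'$. Hence $\nabla\Phi_0$ is injective and has degree $\pm1$ over $0$ on the unit ball.

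**Step 3: return to $\Phi$.** Fix a small $t$ and let $g:=\nabla\Phi_{(\bar z,\bar x),t}$. By uniform convergence, $g$ has degree $\pm1$ on the unit ball over every value near $0$. By (T.1), this degree is a sum of nonzero local degrees of one sign. Every value near $0$ therefore has exactly one preimage in the ball. So $\nabla\Phi$ is injective near $(\bar z,\bar x)$, and by (T.1) it is bi-Lipschitz near this point. ∎

The degree computed in Steps 1 and 2 could also be obtained from the index theorem of Ma and Sun [12], whose proof is different.

## 3. Second-order Properties of $C^2$-Strictly Decomposable Functions

We recall the decomposability assumption; see [17, 18, 25].

**Assumption 3.1. (B.1)** Near $\bar x$, we have $\varphi=\varphi(\bar x)+\sigma_{\mathcal Q}\circ F$, where $\mathcal Q\subseteq\mathbb R^m$ is closed and convex, $F$ is $C^2$, and $F(\bar x)=0$. With $J:=\mathrm DF(\bar x)$, there is $\bar\lambda\in\mathcal Q$ such that
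$$\bar v=J^\top\bar\lambda\qquad\text{and}\qquad J\mathbb R^n-\mathcal N=\mathbb R^m,\quad\text{where }\mathcal N:=N_{\mathcal Q}(\bar\lambda).$$

Let $\pi$ be the orthogonal projection onto $\operatorname{par}\mathcal Q=(\operatorname{lin}\mathcal N)^\perp$. The decomposition is *nondegenerate* if $\pi J$ maps onto $\operatorname{par}\mathcal Q$. It has *constant rank* if $\pi\mathrm DF(x)$ has constant rank near $\bar x$. Nondegenerate decompositions have constant rank, and so do decompositions with affine $F$. We set
$$H:=\textstyle\sum_i\bar\lambda_i\nabla^2F_i(\bar x),\qquad B:=\nabla^2f(\bar x)+H.$$

By [17, Propositions 3.5–3.7 and Lemma 3.22], (B.1) has the following consequences.

- Near $\bar x$, we have $\partial\varphi(x)=\mathrm DF(x)^\top\partial\sigma_{\mathcal Q}(F(x))$.
- The multipliers $\lambda\in\partial\sigma_{\mathcal Q}(F(x))$ with $\mathrm DF(x)^\top\lambda=v$ tend to $\bar\lambda$ as $(x,v)\to(\bar x,\bar v)$.
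- (A.2) holds with $S=J^{-1}\mathcal N$, $\mathsf A=J^{-1}\operatorname{aff}\mathcal N$, and $Q=\Pi_{\mathsf A}H\Pi_{\mathsf A}$.

Thus $b$ is the restriction of $B(\cdot)$ to $\mathsf A$, and $\mathsf L=\ker\pi J=(\operatorname{par}\partial\varphi(\bar x))^\perp$.

### 3.1. The Lower Envelope of the Quadratic Bundle

Define
$$\mu_\varphi(w):=\liminf\ t^{-2}\langle v-v',x-x'\rangle.$$
The limit is taken over $t\downarrow0$ and over pairs $(x,v),(x',v')\in\operatorname{gph}\partial\varphi$ tending to $(\bar x,\bar v)$ with $(x-x')/t\to w$.

The next lemma is a pointwise version of known criteria for variational convexity [4, 10]. It is proved in Appendix A.

**Lemma 3.2.** *Under (A.1), $\mu_\varphi=\min_{D\in\mathcal D}q_D$.*

We associate with $(\mathcal Q,\bar\lambda)$ the cone
$$\mathcal W:=\bigcup\{\mathcal R(I-E):E\in\partial_B\Pi_{\mathcal Q}(\bar\lambda)\}.$$

**Proposition 3.3.** *We have $\operatorname{aff}\mathcal N\subseteq\mathcal W$. Under (B.1),*
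$$\min_{D\in\mathcal D}q_D(w)\ge H(w)+\iota_{\mathcal W}(Jw)\qquad\forall\,w\in\mathbb R^n,\tag{3.1}$$
*with equality if the decomposition is nondegenerate.*

*Proof.* Let $\mu_\sigma$ be the function $\mu$ for $\sigma_{\mathcal Q}$ at $(0,\bar\lambda)$. Since $\mathrm{prox}_{\sigma_{\mathcal Q}}=I-\Pi_{\mathcal Q}$, Lemma 3.2 gives $\operatorname{dom}\mu_\sigma=\mathcal W$. Also $\mu_\sigma\ge0$ by monotonicity.

For $s>0$, the graph of $\partial\sigma_{\mathcal Q}$ is invariant under $(y,\lambda)\mapsto(sy,\lambda)$. Replacing $t$ by $st$ at the same time shows that $\mu_\sigma=\mu_\sigma/s$. Hence $\mu_\sigma=\iota_{\mathcal W}$. Using pairs $(y,\bar\lambda),(y',\bar\lambda)$ with $y,y'\in\mathcal N$, we obtain $\mathcal N-\mathcal N\subseteq\mathcal W$.

Let $\lambda,\lambda'$ be multipliers for $(x,v),(x',v')$. Taylor expansion of $F$ at $x$ and at $x'$ gives
$$\langle v-v',x-x'\rangle=\langle\lambda-\lambda',F(x)-F(x')\rangle+H(x-x')+o(\|x-x'\|^2).\tag{3.2}$$
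Together with Lemma 3.2, this proves (3.1). (Compare [17, Theorem 3.8].)

Now assume nondegeneracy and let $Jw\in\mathcal W$. Choose $(y_k,\lambda_k)$, $(y_k',\lambda_k')$, and $t_k$ realizing $\mu_\sigma(Jw)=0$. The map
$$\Xi(x):=(\pi F(x),\Pi_{\mathsf L}(x-\bar x))\in\operatorname{par}\mathcal Q\times\mathsf L$$
is a local diffeomorphism. Put $x_k:=\Xi^{-1}(\pi y_k,t_k\Pi_{\mathsf L}w)$ and $x_k':=\Xi^{-1}(\pi y_k',0)$. Then $(x_k-x_k')/t_k\to w$.

The set $\partial\sigma_{\mathcal Q}(y)$ depends only on $\pi y$, so $\lambda_k$ and $\lambda_k'$ define subgradients of $\varphi$ at $x_k$ and $x_k'$. Since $\lambda_k-\lambda_k'\in\operatorname{par}\mathcal Q$, the first term on the right of (3.2) equals $\langle\lambda_k-\lambda_k',y_k-y_k'\rangle=o(t_k^2)$. Thus $\mu_\varphi(w)\le H(w)$. ∎

### 3.2. Verifying (P) and the $\mathcal{SL}$-Property

Let $\mathcal T:=\operatorname{lin}T_{\mathcal Q}(\bar\lambda)=\mathcal N^\perp$. The directional derivative of $\Pi_{\mathcal Q}$ at $\bar\lambda$ is always the identity on $\mathcal T$. Our geometric condition asks that this hold in the strict sense.

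**Definition 3.4.** The set $\mathcal Q$ has the *strict lineality ($\mathcal{SL}$-)property* at $\bar\lambda$ if
$$\lim_{z\to\bar\lambda,\ \mathcal T\setminus\{0\}\ni h\to0}\frac{\|\Pi_{\mathcal Q}(z+h)-\Pi_{\mathcal Q}(z)-h\|}{\|h\|}=0.$$

For comparison, the $\mathcal{OTP}$-property [18] requires a constant $M$ and subspaces $L(\lambda)\subseteq\operatorname{lin}T_{\mathcal Q}(\lambda)$, for $\lambda\in\mathcal Q$ near $\bar\lambda$, such that $L(\lambda)\to\mathcal T$ as $\lambda\to\bar\lambda$ and $\operatorname{dist}(0,T^2_{\mathcal Q}(\lambda,d))<M$ for all unit vectors $d\in L(\lambda)$. Polyhedral and $C^2$-cone reducible sets have this property [17, 18].

**Proposition 3.5.**

(i) *The $\mathcal{SL}$-property is equivalent to $\mathcal W=\operatorname{aff}\mathcal N$. Under (B.1), it implies (P).*

(ii) *Suppose that for every $\bar d\in\mathcal T$ and $\epsilon>0$, there are a constant $M$ and a neighborhood $U$ of $\bar\lambda$ such that each $\lambda\in\mathcal Q\cap U$ admits $d\in\operatorname{lin}T_{\mathcal Q}(\lambda)$ with*
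$$\|d-\bar d\|\le\epsilon\qquad\text{and}\qquad\operatorname{dist}(0,T^2_{\mathcal Q}(\lambda,d))\le M.$$
*Then the $\mathcal{SL}$-property holds. In particular, it follows from the $\mathcal{OTP}$-property.*

*Proof.* By the mean value theorem, the $\mathcal{SL}$-property holds if and only if $I-E$ vanishes on $\mathcal T$ for every $E\in\partial_B\Pi_{\mathcal Q}(\bar\lambda)$. These matrices are symmetric, so this means $\mathcal W\subseteq\operatorname{aff}\mathcal N$. In that case, (3.1) reads $q_D\ge Q(\cdot)+\iota_{\mathsf A}=q_{P_{\mathsf A}}$ for all $D\in\mathcal D$, which is (P).

For (ii), let $\Pi_{\mathcal Q}$ be differentiable at a point $z$ near $\bar\lambda$. Put $\lambda:=\Pi_{\mathcal Q}(z)$ and $y:=z-\lambda$, and choose $d$ as in the hypothesis. Then $\langle y,d\rangle=0$. There are $t_k\downarrow0$ and points $\lambda+t_kd+\frac12t_k^2\xi+o(t_k^2)\in\mathcal Q$ with $\|\xi\|\le M$. Consequently,
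$$\tfrac12\operatorname{dist}^2(z+t_kd,\mathcal Q)\le\tfrac12\|y\|^2+\tfrac12t_k^2M\|y\|+o(t_k^2).$$
The function $\frac12\operatorname{dist}^2(\cdot,\mathcal Q)$ has gradient $I-\Pi_{\mathcal Q}$. Its second-order expansion at $z$ therefore gives
$$\langle d,(I-\mathrm D\Pi_{\mathcal Q}(z))d\rangle\le M\|y\|.$$
Let $z\to\bar\lambda$ with $\mathrm D\Pi_{\mathcal Q}(z)\to E$. Since $y\to0$ and $I-E\succeq0$, the kernel of $I-E$ contains a vector within distance $\epsilon$ of $\bar d$. As $\epsilon$ is arbitrary, $(I-E)\bar d=0$.

Under the $\mathcal{OTP}$-property, the hypothesis holds with $d=\Pi_{L(\lambda)}\bar d$. ∎

In (ii), the bound $M$ may depend on $\epsilon$. Appendix B uses this freedom to construct a set that has the $\mathcal{SL}$-property but not the $\mathcal{OTP}$-property.

### 3.3. A Second-order Condition for Arbitrary Stationary Points

Assume (B.1). By (3.1), $r_D:=q_D-H(\cdot)$ is a nonnegative form on $\mathcal R(D)$ for each $D\in\mathcal D$. We define
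$$\delta(y):=\min_{D\in\mathcal D}r_D^*(y).\tag{3.3}$$
The minimum is attained because $r_D^*(y)=\sup_h\{2\langle y,Dh\rangle-r_D(Dh)\}$ is lsc in $D$. We will compute $\delta$ in terms of the first-order object
$$\mathcal K:=\limsup_{\operatorname{gph}\partial\varphi\ni(x,v)\to(\bar x,\bar v)}\operatorname{par}\partial\varphi(x)\ \supseteq\ \mathsf L^\perp.\tag{3.4}$$

**Definition 3.6.** The *indefinite strong second-order condition* holds at $\bar x$ if
$$\langle w,Bw\rangle+\delta(Bw)>0\qquad\text{for all }w\ne0\text{ with }Jw\in\mathcal W.\tag{3.5}$$

Under the $\mathcal{SL}$-property, $Jw\in\mathcal W$ means $w\in\mathsf A$. Condition (3.5) is then the SSOSC relaxed by the nonnegative term $\delta(Bw)$.

**Proposition 3.7.** *Let (B.1) hold. Then $\delta=0$ on $\mathcal K$. Moreover:*

(i) *If the decomposition has constant rank, then $D(I+\tau H)\ell=\ell$ for all $\ell\in\mathsf L$ and $D\in\partial p(\bar z)$. Consequently, $q_D=H(\cdot)$ on $\mathsf L$ and $\delta=\iota_{\mathsf L^\perp}$.*

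(ii) *If $\mathcal Q$ is polyhedral, then $\delta=\iota_{\mathcal K}$.*

*Proof.* Let $y_k\to y$ with $y_k\in\operatorname{par}\partial\varphi(x_k)$ and $\operatorname{gph}\partial\varphi\ni(x_k,v_k)\to(\bar x,\bar v)$. Since $\partial\varphi(x_k)$ is convex, we may assume $v_k\in\operatorname{ri}\partial\varphi(x_k)$. Then $p$ is constant on a short segment through $x_k+\tau v_k$ in direction $y_k$.

By the mean value theorem, a convex combination of Bouligand Jacobians on this segment annihilates $y_k$. These matrices are positive semidefinite, so one of them annihilates $y_k$. In the limit we obtain $D\in\mathcal D$ with $Dy=0$. Thus $y\perp\mathcal R(D)$ and $r_D^*(y)=0$.

(i) Let $p$ be differentiable at $z=x+\tau v$ near $\bar z$, and let $\lambda$ be a multiplier for $(x,v)$. By the constant rank theorem, every $\ell'\in\ker\pi\mathrm DF(x)$ is the velocity of a curve $x(t)$ through $x$ along which $\pi F$ is constant. Along this curve, $\mathrm DF(x(t))^\top\lambda\in\partial\varphi(x(t))$, and hence
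$$p\big(x(t)+\tau\mathrm DF(x(t))^\top\lambda\big)=x(t).$$
Differentiation gives $\mathrm Dp(z)\big(I+\tau\sum_i\lambda_i\nabla^2F_i(x)\big)\ell'=\ell'$. Since $\ker\pi\mathrm DF(x)\to\mathsf L$, the identity follows for $D\in\mathcal D$, and then for convex combinations.

The identity implies $q_D(\ell)=H(\ell)$ for $\ell\in\mathsf L$. Therefore $\delta=+\infty$ outside $\mathsf L^\perp$, while $\delta=0$ on $\mathsf L^\perp\subseteq\mathcal K$.

(ii) The function $\varphi$ is fully amenable near $\bar x$. By [24, Theorem 13.14],
$$\mathrm d^2\varphi(x|v)(w)=\max_\lambda\,\langle\lambda,\mathrm D^2F(x)[w,w]\rangle+\iota_{N_{\partial\varphi(x)}(v)}(w),$$
where $\lambda$ ranges over the multipliers for $(x,v)$.

Let $D_k=\mathrm Dp(x_k+\tau v_k)\to D\in\mathcal D$. The normal cone in this formula is then the subspace $\mathcal R(D_k)$. It therefore equals its own lineality space $V_k:=(\operatorname{par}\partial\varphi(x_k))^\perp$. On the unit sphere of $V_k$, the difference $q_{D_k}-H(\cdot)$ tends to zero uniformly.

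Pass to a subsequence with $V_k\to V$. The matrix $D_k$ is the inverse on $V_k$ of the form $\|\cdot\|^2+\tau q_{D_k}$, and these forms are uniformly bounded and uniformly positive definite. Hence $q_D=H(\cdot)+\iota_V$ and $r_D^*=\iota_{V^\perp}$. Since $V^\perp\subseteq\mathcal K$, we conclude that $\delta\ge\iota_{\mathcal K}$. ∎

## 4. Equivalence of the Regularity Conditions

Our first main result imposes no minimality condition on $\bar x$.

**Theorem 4.1.** *Let $\bar x$ be any stationary point of (1.1), and let (A.1) and (B.1) hold. The following statements are equivalent:*

(a) *The subdifferential $\partial\psi$ is strongly metrically regular at $\bar x$ for $0$.*

(b) *The normal map $F^\tau_{\rm nor}$ is strongly metrically regular at $\bar z$ for $0$.*

(c) *The numbers $\det M_D$, $D\in\partial_Bp(\bar z)$, are all positive or all negative.*

(d) *Every $M_D$, $D\in\partial_Bp(\bar z)$, is invertible and has exactly $\operatorname{ind}(b)$ negative eigenvalues.*

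*They imply the next statement, and they are equivalent to it if $I-\tau\nabla^2f(\bar x)$ is invertible:*

(e) *The natural residual $F^\tau_{\rm nat}$ is strongly metrically regular at $\bar x$ for $0$.*

*Up to this point, (A.2) suffices in place of (B.1). If $\mathcal Q$ has the $\mathcal{SL}$-property at $\bar\lambda$, or if the decomposition is nondegenerate, then (a)–(d) are equivalent to:*

(f) *The indefinite strong second-order condition (3.5) holds.*

*If $\mathcal Q$ has the $\mathcal{SL}$-property at $\bar\lambda$ and the decomposition has constant rank, they are also equivalent to:*

(g) *Every $M_D$, $D\in\partial p(\bar z)$, is invertible.*

Our second result determines when the theorem of Ouyang and Milzarek holds. Let SONC denote the second-order necessary condition $\mathrm d^2\psi(\bar x|0)\ge0$. The conditions of [18, Theorem 4.1] are:

- (i) The SSOSC holds.
- (ii) Uniform quadratic growth holds. That is, there are $\sigma>0$, a neighborhood $U$ of $\bar x$, and points $u_v\in U$ for $v$ near $0$, with $u_0=\bar x$, such that $\psi(x)\ge\psi(u_v)+\langle v,x-u_v\rangle+\sigma\|x-u_v\|^2$ for all $x\in U$.
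- (iii), (iv), (v) The SONC holds together with (a), (b), or (g), respectively.
- (vi) We have $b\ge0$, and every $M_D$, $D\in\partial_Bp(\bar z)$, is invertible.
- (vii), (viii) For some $\sigma>0$, we have $DM_D\succeq\sigma D^2$ for all $D\in\partial_Bp(\bar z)$, or for all $D\in\partial p(\bar z)$, respectively.
- (ix) For some $\sigma>0$, this inequality holds for all $z$ near $\bar z$ and all $D\in\partial p(z)$, with $\nabla^2f(p(z))$ in place of $\nabla^2f(\bar x)$.
- (x) The SONC holds together with (e).

**Theorem 4.2.** *Let (A.1) and (A.2) hold.*

1. *If (P) holds, then (i)–(ix) are equivalent. They imply (x), and the converse holds if $I-\tau\nabla^2f(\bar x)$ is invertible.*
2. *If (P) fails, there is a quadratic function $f$ with $\nabla f(\bar x)=-\bar v$ for which (i) holds and (iii) fails.*
3. *For a fixed pair $(\mathcal Q,\bar\lambda)$, the conclusion of part 1 holds for all $f$, $F$, and $\tau$ satisfying (A.1) and (B.1) if and only if $\mathcal Q$ has the $\mathcal{SL}$-property at $\bar\lambda$.*

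Thus (B.3) is superfluous, and the $\mathcal{SL}$-property is the exact replacement for (B.2). Theorem 4.1 still applies when this property fails, as the first of the following examples shows.

**Example 4.3** (Failure of the $\mathcal{SL}$-property). Let $\varphi=\|\cdot\|_s$ on $\mathbb R^n$, where $2<s<\infty$ and $n\ge2$. Let $\bar x=0$ and $\bar\lambda=e_1$. Then $\mathsf A=\mathbb Re_1$ and $\mathsf L=\{0\}$. Since $\nabla^2\varphi(te_1)=0$ for $t>0$, we have $\mathcal W=\mathbb R^n$. The SSOSC only asks for $\langle e_1,\nabla^2f(0)e_1\rangle>0$. By (f), strong metric regularity holds exactly when $\nabla^2f(0)\succ0$.

**Example 4.4** (Degenerate saddle points). Let $\varphi$ be the indicator function of
$$\{x\in\mathbb R^3:x_3\le0,\ x_3+x_1x_2\le0\},$$
and let $f(x)=\frac12\langle x,B_\pm x\rangle$ with
$$B_\pm:=\begin{pmatrix}\pm1&2&0\\2&\pm1&0\\0&0&1\end{pmatrix}.$$
Condition (B.1) holds at $\bar x=0$ with $\mathcal Q=\mathbb R^2_+$ and $\bar\lambda=0$, and (A.1) holds for small $\tau$. We have $\mathsf A=\mathbb R^3$ and $\mathsf L=\mathbb R^2\times\{0\}$. Both constraints are active exactly on the $x_1$- and $x_2$-axes, so $\mathcal K=\{y:y_1y_2=0\}$.

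By Proposition 3.7(ii), condition (3.5) says that $\langle y,B_\pm^{-1}y\rangle>0$ on $\mathcal K\setminus\{0\}$. The first two diagonal entries of $B_\pm^{-1}$ equal $\mp\frac13$. Hence $\partial\psi$ is strongly metrically regular for $B_-$ but not for $B_+$. Both matrices are nondegenerate with index one on $\mathsf A$ and on $\mathsf L$, so a comparison of these two inertias cannot decide regularity.

Now consider $B_-$. Points of the two axes with small positive multipliers show that $D_1=e_1e_1^\top$ and $D_2=e_2e_2^\top$ belong to $\mathcal D$. For $\tau<\frac13$,
$$\det M_{D_1}=-\tau^{-2}<0,\qquad\det M_{(D_1+D_2)/2}=\frac{(\tau^{-1}+1)(\tau^{-1}-3)}{4\tau}>0.$$
Therefore some $M_D$ with $D\in\partial p(\bar z)$ is singular. So (a) holds while (g) fails for every small $\tau$.

**Example 4.5** (Robinson's condition is not enough). On $\mathbb R^2$, let $f(x)=-\|x\|^2$ and
$$\varphi(x)=\max_{|s|\le1}\ \{4s(x_1^2-x_2^2)-2s^2\|x\|^2\}.$$
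This function is $C^2$-decomposable at $0$ with a compact support set, so Robinson's constraint qualification holds. In polar coordinates, $\psi=r^2\cos4\theta$, and
$$\det\nabla^2\psi=-28\cos^24\theta-16\sin^24\theta<0.$$
For small $\tau$, each $D\in\mathcal D$ has the form $(I+\tau\nabla^2\varphi(x))^{-1}\succ0$ with $x\ne0$, and then $M_D=\nabla^2\psi(x)D$. Thus (c) holds. However, $\nabla\psi$ has winding number $-3$ around the origin, so (a) fails. See [12] for related branching examples.

*Proof of Theorem 4.1.* Put $G(x):=x-\tau\nabla f(x)$, so that $\tau F^\tau_{\rm nor}(z)=z-G(p(z))$. The Lipschitz constant of $\tau F^\tau_{\rm nor}-\Lambda$ tends to zero on shrinking neighborhoods of $\bar z$. Hence (b) holds if and only if $\Lambda$ is bi-Lipschitz near $\bar z$.

**(a) ⇔ (b):** The map $z\mapsto(p(z),F^\tau_{\rm nor}(z))$ parametrizes $\operatorname{gph}\partial\psi$ near $(\bar x,0)$, with inverse $(x,y)\mapsto G(x)+\tau y$. The localized inverses therefore satisfy
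$$(\partial\psi)^{-1}=p\circ(F^\tau_{\rm nor})^{-1},\qquad(F^\tau_{\rm nor})^{-1}(y)=G((\partial\psi)^{-1}(y))+\tau y.$$
One of them is single-valued and Lipschitz if and only if the other is.

**(b) ⇒ (d) ⇒ (c) ⇒ (b):** The first implication follows from Proposition 2.6 and Lemma 2.2. Under (d), every determinant has the sign $(-1)^{\operatorname{ind}(b)}$. The last implication is Proposition 2.7.

**(b) and (e):** We have $\tau F^\tau_{\rm nor}(G(x))=G(x)-G(x-F^\tau_{\rm nat}(x))$. Let $\Delta$ denote the difference of values at two points $x,x'\to\bar x$. Then
$$\tau\,\Delta(F^\tau_{\rm nor}\circ G)=C\,\Delta F^\tau_{\rm nat}+o(\|\Delta x\|).\tag{4.1}$$
Under (b), this gives $\|\Delta G\|\le\kappa\|\Delta F^\tau_{\rm nat}\|+o(\|\Delta x\|)$ for some $\kappa$. Since $\Delta x=\Delta F^\tau_{\rm nat}+\Delta(p\circ G)$ and $p$ is Lipschitz, (e) follows.

Conversely, let $C$ be invertible and let (e) hold. By (4.1), $F^\tau_{\rm nor}\circ G$ is bi-Lipschitz near $\bar x$. As $G$ is a local diffeomorphism, (b) follows.

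**(b) ⇔ (f) under the $\mathcal{SL}$-property:** Here $J^{-1}\mathcal W=\mathsf A$, and $\mathcal R(D)\subseteq\mathsf A$ for $D\in\mathcal D$. Apply Lemma 2.3(ii) with $X=\mathsf A$ and $r=r_D$. It shows that (3.5) holds if and only if, for every $D\in\mathcal D$, the forms $b$ and $b_D=B(\cdot)+r_D$ are nondegenerate with the same index. This property follows from (b) by Proposition 2.6, and it implies (d).

**(b) ⇔ (f) under nondegeneracy:** By Proposition 3.7(i), $\delta=\iota_{\mathsf L^\perp}$, and each nonnegative form $r_D$, $D\in\mathcal D$, vanishes on $\mathsf L$. Hence $b_D=b$ on $\mathsf L$, and the $b_D$-orthogonal complement of $\mathsf L$ in $\mathcal R(D)$ is
$$Y_D:=\{w\in\mathcal R(D):Bw\perp\mathsf L\}.$$
By Proposition 3.3, $\min_{D\in\mathcal D}r_D(w)=\iota_{\mathcal W}(Jw)$. Thus (3.5) says precisely that every $b_D$ is positive definite on $Y_D$. By Lemma 2.3(i), this means that $b|_{\mathsf L}$ and all the forms $b_D$ are nondegenerate with the same index. This property follows from (b) by Proposition 2.6, and it implies (c).

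**(g) ⇒ (c):** The set $\partial p(\bar z)$ is connected, so the determinant cannot change sign on it without vanishing.

**(f) ⇒ (g) under the $\mathcal{SL}$-property and constant rank:** Let $D\in\partial p(\bar z)$. Condition (P) passes to convex combinations, so $r_D=q_D-H(\cdot)$ is nonnegative and has its domain in $\mathsf A$. By Proposition 3.7(i), it vanishes on $\mathsf L$. Hence $r_D^*\ge\iota_{\mathsf L^\perp}=\delta$. Lemma 2.3(ii) shows that $b_D$ is nondegenerate, so $M_D$ is invertible. ∎

*Proof of Theorem 4.2.* For part 1, condition (P) gives $b_D\ge b$ for all $D\in\partial p(\bar z)$. Proposition 2.4 gives $P_{\mathsf A}\in\mathcal D$, and we have $b_{P_{\mathsf A}}=b$. Note also that $DM_D\succeq\sigma D^2$ means $b_D\ge\sigma\|\cdot\|^2$.

**(i) ⇒ (viii) ⇒ (vii) ⇒ (i):** These implications follow directly from the preceding observations.

**(viii) ⇔ (ix):** The function $(z,D,w)\mapsto\langle w,\nabla^2f(p(z))w\rangle+q_D(w)$ is lsc. The map $\partial p$ is locally bounded and has closed graph. By compactness of the unit sphere, (viii) implies (ix) with $\sigma/2$. The converse is clear.

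**(i) ⇒ (v), (vi):** All the forms $b_D$ are positive definite, so all the matrices $M_D$ are invertible by Lemma 2.2. The SONC follows from (i).

**(vi) ⇒ (i):** Since $M_{P_{\mathsf A}}$ is invertible, the nonnegative form $b$ is nondegenerate.

**(v) ⇒ (iv) ⇔ (iii):** Connectedness of $\partial p(\bar z)$ gives (c), and Theorem 4.1 applies. The same theorem relates (iv) and (x).

**(iv) ⇒ (i):** The SONC gives $b\ge0$ on $\mathsf L$. By Proposition 2.6, $b$ is then nondegenerate with index zero.

**(ii) ⇔ (iii):** Condition (ii) makes $\bar x$ a local minimizer. So does (iii), by (i) and [24, Theorem 13.24]. At a local minimizer, the SONC holds. At such a point of a prox-regular and subdifferentially continuous function, uniform quadratic growth is equivalent to strong metric regularity of the subdifferential [2, Theorem 3.3]. This completes part 1.

For part 2, choose $D\in\mathcal D$ and $w$ with $q_D(w)<Q(w)+\iota_{\mathsf A}(w)$. Let $f$ be quadratic with $\nabla f(\bar x)=-\bar v$ and Hessian
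$$-Q+\epsilon I-\beta\,\Pi_{\mathsf A^\perp},\qquad\epsilon,\beta>0.$$
Then $b=\epsilon\|\cdot\|^2$ on $\mathsf A$, so the SSOSC holds. If $w\in\mathsf A$, then $b_D(w)<0$ for small $\epsilon$. If $w\notin\mathsf A$, then $b_D(w)<0$ for large $\beta$. In both cases (d) fails, and hence so does (a).

For part 3, sufficiency follows from Proposition 3.5(i) and part 1. If the $\mathcal{SL}$-property fails, take $\varphi=\sigma_{\mathcal Q}$, $F=I$, and $\bar x=0$. Equality holds in (3.1) and $\mathcal W\ne\operatorname{aff}\mathcal N$, so (P) fails. Part 2 then applies. ∎

**Remark 4.6** (Nonlinear programming). Let $\varphi$ be the indicator function of $\{x:g(x)\le0,\ h(x)=0\}$, with $C^2$ data. Discard the constraints that are inactive at the KKT point $\bar x$, and assume the strict Robinson condition. Then (B.1) holds with a polyhedral support set.

The subspace $\mathsf A$ is the orthogonal complement of the gradients at $\bar x$ of the equality constraints and of the inequality constraints with positive multiplier. The cone $\mathcal K$ is the outer limit of the spans of the active gradients, taken over feasible $x\to\bar x$ at which the latter constraints remain active. By Theorem 4.1, the stationary point is locally unique and Lipschitz under tilt perturbations if and only if
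$$\langle w,Bw\rangle>0\qquad\text{for all }w\in\mathsf A\setminus\{0\}\text{ with }Bw\in\mathcal K,$$
where $B$ is the Hessian of the Lagrangian. Under the LICQ, we have $\mathcal K=\mathsf L^\perp$, and Lemma 2.3(i) recovers the classical inertia condition [9, 11].

The neighborhood information in $\mathcal K$ cannot be avoided. Take $f(x)=x_2^2-x_1^2$ with the constraints $x_2\le0$ and $x_2+\omega(x_1)\le0$. For $\omega=0$, we have $\mathcal K=\mathbb Re_2$, and the condition holds at the origin. For $\omega(t)=e^{-1/t^2}\sin(1/t)$, we have $\mathcal K=\mathbb R^2$, and it fails. The two problems have the same derivatives of all orders at the origin.

## 5. Conclusion

For strictly decomposable problems, strong metric regularity at any stationary point is decided by the signs of the determinants of the Bouligand Newton matrices. The $\mathcal{SL}$-property is the exact condition on the support set under which the SSOSC gives the same answer at minimizers. Under this property, or under nondegeneracy, condition (3.5) extends the SSOSC to saddle points.

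When neither assumption holds, we obtain the matrix criteria (c) and (d), but no condition of the form (3.5). We have also not computed $\delta$ in closed form when $\mathcal Q$ is nonpolyhedral and the rank is not constant.

## Appendix A. Proof of Lemma 3.2

Put $q:=\min_{D\in\mathcal D}q_D$. By (2.1) and compactness of $\mathcal D$, the minimum is attained. The function $q$ is lsc, even, and homogeneous of degree two, and $q\ge-\tau^{-1}\|\cdot\|^2$.

Let $w=Dh$, where $\mathrm Dp(z_k)\to D$ and $z_k\to\bar z$. Consider the graph points corresponding to $z_k+t_kh$ and $z_k$, with $t_k\downarrow0$ fast enough. They give
$$\mu_\varphi(w)\le\tau^{-1}\langle Dh,h-Dh\rangle=q_D(w).$$
Thus $\mu_\varphi\le q$.

For the reverse inequality, let $T$ be symmetric with $T(u)<q(u)$ for all $u\ne0$. We claim that
$$\langle v-v',x-x'\rangle\ge T(x-x')\tag{$*$}$$
for all graph points near $(\bar x,\bar v)$.

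By joint lower semicontinuity and compactness, $q_{\mathrm Dp(z)}\ge T(\cdot)$ at all points of differentiability near $\bar z$. Choose $s\in(0,\tau]$ with $I+sT\succ0$, and put $a:=s/\tau$. The change of variables
$$\zeta:=x+sv=az+(1-a)p(z)$$
is Lipschitz and strongly monotone, hence locally bi-Lipschitz. As a function of $\zeta$, the point $x$ has Jacobian $D_s=D(aI+(1-a)D)^{-1}$ almost everywhere, where $D=\mathrm Dp(z)$. The inverse of $D_s$ on $\mathcal R(D)$ represents the form $\|\cdot\|^2+sq_D$. Therefore
$$0\preceq D_s\preceq(I+sT)^{-1}.$$
By the mean value theorem, $x-x'=\bar D(\zeta-\zeta')$ for a symmetric matrix $\bar D$ satisfying the same bounds. These bounds imply $\bar D(I+sT)\bar D\preceq\bar D$. Hence
$$\|x-x'\|^2+sT(x-x')\le\langle x-x',\zeta-\zeta'\rangle=\|x-x'\|^2+s\langle x-x',v-v'\rangle,$$
which is $(*)$. It follows that $\mu_\varphi\ge T(\cdot)$ for every such $T$. In particular, $\mu_\varphi(0)\ge0=q(0)$.

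Finally, let $\|w\|=1$ and let $\alpha<q(w)$ be real. Set $T:=\alpha ww^\top-\beta(I-ww^\top)$ with $\beta\ge0$. By lower semicontinuity, $T(u)<q(u)$ for unit vectors $u$ near $\pm w$, for every $\beta\ge0$. For large $\beta$, the inequality also holds on the rest of the unit sphere. Thus $\mu_\varphi(w)\ge\alpha$, and homogeneity finishes the proof. ∎

## Appendix B. The $\mathcal{SL}$-Property Is Strictly Weaker than the $\mathcal{OTP}$-Property

For $k\ge1$, let $O_k\subset\mathbb R^2$ be the open disc with center $c_k=(2^{-k},0)$ and radius $2^{-k-2}$. These discs have disjoint closures. Let $\chi_k$ be a smooth function with values in $[0,1]$ and compact support in $O_k$, equal to one near $c_k$. Let $(\theta_k)$ be a sequence in $\{1,\frac12,\frac13,\dots\}$ that takes each value infinitely often. Put $a_k:=(1,\theta_k)$ and
$$g_k(\xi):=\theta_k^{-3}\eta_k\,\chi_k(\xi)\sqrt{\eta_k^2+\langle a_k,\xi-c_k\rangle^2},\qquad\eta_k>0.$$
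Differentiation gives
$$\nabla^2g_k=\theta_k^{-3}\gamma_k\,a_ka_k^\top+E_k,\qquad0\le\gamma_k\le1,\quad\gamma_k(c_k)=1.$$
For fixed $k$, the functions $g_k$, $\nabla g_k$, and $E_k$ are uniformly $O(\eta_k)$. Choose $\eta_k$ so small that all three have norm at most $4^{-k}$.

The function $\|\xi\|^2+\sum_kg_k(\xi)$ is then $C^1$, with zero gradient at the origin. Away from the origin it is smooth, with Hessian at least $I$. Hence
$$h(\xi):=|\xi_1|+\|\xi\|^2+\textstyle\sum_kg_k(\xi)$$
is convex. Let $\mathcal Q:=\operatorname{epi}h\subset\mathbb R^3$ and $\bar\lambda:=0$. Then $\mathcal T=\mathbb Re_2$.

*The $\mathcal{SL}$-property holds.* We verify Proposition 3.5(ii), for which it suffices to treat $\bar d=e_2$. Fix $\epsilon>0$. At interior points of $\mathcal Q$, take $d=e_2$. At a boundary point $(\xi,h(\xi))$, put $u:=(-\theta_k,1)$ if $\xi\in O_k$ with $\theta_k\le\epsilon$, and $u:=(0,1)$ otherwise.

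The curve $t\mapsto(\xi+tu,h(\xi+tu))$ lies in $\mathcal Q$ and is smooth for small $|t|$. Its velocity at $t=0$ lies in the lineality space of the tangent cone, and it is within $2\epsilon$ of $e_2$ when $\xi$ is small. Its acceleration has norm at most $6$ in the first case and at most $3+1/\epsilon$ in the second. This proves the claim.

*The $\mathcal{OTP}$-property fails.* Fix $j\ge1$ and consider $\lambda_k:=(c_k,h(c_k))\to0$ along the indices with $\theta_k=1/j$. Let $d_k=(u_k,\langle\nabla h(c_k),u_k\rangle)\in\operatorname{lin}T_{\mathcal Q}(\lambda_k)$ be any unit vectors converging to $e_2$. Since $\nabla h(c_k)\to(1,0)$,
$$\liminf_k\operatorname{dist}(0,T^2_{\mathcal Q}(\lambda_k,d_k))=\liminf_k\frac{\langle u_k,\nabla^2h(c_k)u_k\rangle}{\sqrt{1+\|\nabla h(c_k)\|^2}}\ge\frac j{\sqrt2}.$$
As $j$ is arbitrary, no choice of subspaces $L(\lambda)\to\mathcal T$ admits a uniform bound $M$. ∎
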